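# The Exact Cost of Adversarial Corruption in Gaussian Process Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A function of bounded RKHS norm is to be maximized over $T$ rounds from noisy rewards, which an adversary may alter by a known total amount $C$ after seeing each action. Bogunovic, Li, Krause and Scarlett bounded the resulting corruption term in the regret by $O(C\gamma_T^{3/2}\log T)$, where $\gamma_T$ is the maximum information gain. We determine this term **up to constant factors** for the standard kernels. With $L=\log(T/C)$, its order is $C(L/\log L)^{d+1}$ for the squared exponential kernel, $CL^{d+1}/\log L$ for the rational quadratic kernel, and $C^{\nu/(\nu+d)}T^{d/(\nu+d)}$ for the Matérn kernel. The upper bounds follow from one theorem, stated in terms of a new *chain dimension*, which also gives $O(C\gamma_T)$ for every kernel. The lower bounds hold for randomized algorithms and use a reward function that must be checked separately at many scales.

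## 1 Introduction

Gaussian process (GP) bandits model the optimization of an expensive black-box function whose regularity is described by a reproducing kernel Hilbert space (RKHS). Without corruption, regret of order $\sqrt{T\gamma_T}$ is achievable up to logarithmic factors. Bogunovic et al. (2020) introduced the variant in which an adversary can modify the observed rewards. Bogunovic et al. (2022) then showed that its effect can be confined to an additive term $O(C\gamma_T^{3/2}\log T)$, and asked how far this term can be reduced.

For the Matérn kernel, their bound is polynomially larger than the known lower bound. For the squared exponential (SE) kernel, the coefficient of $C$ is itself polylogarithmic, so an answer up to logarithmic factors leaves it undetermined. We answer the question up to constants, which requires improving the lower bounds as well as the algorithm.

**Related work.** Our starting point is the phased elimination algorithm of Bogunovic et al. (2022), from which we keep the idea of averaging many plays of a few actions. For deterministic algorithms, Cai and Scarlett (2021) proved the lower bounds $\Omega(C(\log T)^{d/2})$ for SE and $\Omega(C^{\nu/(\nu+d)}T^{d/(\nu+d)})$ for Matérn. Like theirs, our adversary erases a bump until its budget runs out.

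For linear bandits, Bogunovic et al. (2021) proved an $\Omega(dC)$ lower bound. He et al. (2022) matched it up to logarithms by uncertainty weighting, which Ye et al. (2023) extended to nonlinear classes. Liu et al. (2024) obtained the corruption term $O(dC\log T)$, and Di and Gu (2026) obtained $O(dC\log(dT))$ even for adversarial rewards. Kang et al. (2023) treated Lipschitz bandits up to logarithms. Janz et al. (2026) found the exact order of the effective dimension and of $\gamma_T$ in three spectral regimes, and we follow their classification of kernels.

The algorithm borrows three further ideas. Sampling according to estimated gaps appears in Abe and Long (1999) and, under corruption, in Gupta et al. (2019). Verifying an unreliable guess is the approach of Karnin (2016). Our design step is a weighted kernel version of the determinant local search of Bhaskara et al. (2023) for volumetric spanners (Hazan and Karnin, 2016).

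**Contributions.**

- We give an algorithm whose corruption term is $C$ times the chain dimension of the kernel (Theorem 2). This is always $O(C\gamma_T)$, with no hidden logarithm (Corollary 3).
- We prove matching lower bounds for stationary kernels in all three spectral regimes, and for linear bandits with a worst-case action set (Theorem 5 and Table 1).
- We show that the chain dimension cannot be improved as a function of the kernel's effective-dimension profile, whatever that profile is (Theorem 6).

## 2 Problem Setting and Preliminaries

The domain $\mathcal X$ is finite or compact, and $k$ is a continuous positive semidefinite kernel with $k(x,x)\le1$. The reward function satisfies $\|f\|_k\le1$; another norm bound is handled by rescaling. In round $t$ the learner chooses $x_t$ and observes
$$\tilde y_t=f(x_t)+\zeta_t+c_t .$$
The $\zeta_t$ are independent and $\sigma$-sub-Gaussian. The adversary chooses $c_t$ knowing $f$, the past, $x_t$ and $\zeta_t$, subject to $\sum_t|c_t|\le C$. The learner knows $k,\sigma,T$ and $C$. We assume $C\ge1$, since a smaller budget can be rounded up.

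Let $x^*$ maximize $f$ and write $\Delta(x)=f(x^*)-f(x)\in[0,2]$. The regret is $R_T=\sum_{t\le T}\Delta(x_t)$.

### 2.1 A Gaussian Process Model with Variable Tolerance

Let $Z=(z_1,\dots,z_N)$ be a list of points, with repetitions allowed. Write $K_Z$ for its kernel matrix and $k_Z(x)=(k(z_i,x))_i$. Given a positive function $w$ and data $\bar y\in\mathbb R^N$, put $W=\operatorname{diag}(w(z_i))$ and
$$\tilde\mu_Z(x)=k_Z(x)^\top(K_Z+W^2)^{-1}\bar y,\qquad \sigma_Z^2(x)=k(x,x)-k_Z(x)^\top(K_Z+W^2)^{-1}k_Z(x).\tag{1}$$
We use $w(x)$ as the error we are prepared to tolerate at $x$. For a fixed $\lambda>0$, the maximum information gain (Srinivas et al., 2010) is $\gamma_T=\max_{|Z|=T}\frac12\ln\det(I+\lambda^{-1}K_Z)$.

### 2.2 The Chain Dimension

Define
$$d_{\rm eff}(Z,\epsilon)=\operatorname{tr}\big(K_Z(K_Z+\epsilon^2I)^{-1}\big),\qquad D(\epsilon)=\max\{|Z|:d_{\rm eff}(Z,\epsilon)\ge|Z|/3\}.$$
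The function $D$ is non-increasing, and it is finite by Lemma 7 and compactness. It counts the degrees of freedom visible at accuracy $\epsilon$. A *profile* is a non-increasing function $n:(0,1]\to\{0,1,2,\dots\}$, and $k$ *has profile* $n$ if $D\le n$.

A *$\tau$-chain* is a sequence $1\ge\epsilon_1>\dots>\epsilon_J\ge\tau$ with $\sum_{j<J}\epsilon_{j+1}/\epsilon_j\le\frac12$. The *chain dimension* is
$$\Gamma_n(\tau)=\max_{\tau\text{-chains}}\ \sum_{j=1}^Jn(\epsilon_j).\tag{2}$$
One-term chains show that $\Gamma_n(\tau)\ge n(\tau)$. Because the constraint is on the *sum* of the ratios, long chains are sparser than the dyadic scales. By the AM–GM inequality, the longest $\tau$-chain has length
$$1+\max\{i\ge0:(2i)^i\le1/\tau\}=\Theta(\mathcal L(1/\tau)),\qquad\text{where }\ \mathcal L(z)=\frac{\ln(16+z)}{\ln\ln(16+z)}.\tag{3}$$

## 3 Verified GP Phased Elimination

### 3.1 Algorithm and Confidence Bounds

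All estimates come from one subroutine.

> **Estimate$(\mathcal A,w,b)$**
>
> 1. Start with the empty list $Z$.
> 2. While some $x\in\mathcal A$ has $\sigma_Z(x)>w(x)$: append $x$ to $Z$, then delete entries with $\sigma_Z^2(z)\le w(z)^2/3$ one at a time, updating $\sigma_Z$, until no such entry remains.
> 3. Play each entry $z_i$ exactly $\lceil b/w(z_i)\rceil$ times, and let $\bar y_i$ be its average reward.
> 4. Return $\tilde\mu_Z$ from (1).

**Lemma 1 (Corrupted confidence bounds).** *Let the inputs be determined by the past, with $w\ge\epsilon$ on $\mathcal A$. Then Step 2 stops after $O(D(\epsilon)\ln(1+\epsilon^{-2}))$ iterations, with $|Z|\le D(\epsilon)$. Suppose also that*
$$b\epsilon\ge8\sigma^2\big(\min\{\ln|\mathcal X|,2D(\epsilon)\}+\ln(2/\delta')\big).$$
*Then, with conditional probability at least $1-\delta'$,*
$$|\tilde\mu_Z(x)-f(x)|\le(2+C'/b)\,w(x)\quad\text{for all }x\in\mathcal A,\tag{4}$$
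*where $C'$ is the corruption spent during the call.*

To motivate the algorithm, suppose that the active actions have gaps of order $\Lambda\epsilon$ and that we want accuracy $\epsilon$. A call with $w\equiv\epsilon$ and $b=C$ is safe, but with $n$ design points it costs regret $n\Lambda C$. If the gaps were known, taking $w\approx\epsilon+\Delta$ would reduce this to $nC$.

We therefore guess the gaps from a *pilot* call with $b\approx C/\Lambda$, and then *verify* the guess with $b\approx C$. The adversary can spoil the pilot, but only about $\Lambda$ times in the entire run. The total cost is then $nC$ times the sum of $\Lambda$ and the number of epochs, rather than their product.

Fix a profile $n$, a target accuracy $\tau\in(0,1]$ and $\delta\in(0,1)$. Write $\Gamma=\Gamma_n(\tau)$ and
$$\ell=\min\{\ln|\mathcal X|,\,2n(\tau)\}+\ln(16/\delta).$$
Set $\epsilon_0=\tau$. As long as $\epsilon_h<1$, put $n_h=n(\epsilon_h)$, $r_h=\epsilon_h/\tau$ and
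$$\Lambda_h=2\min\{\Gamma/n_h,\sqrt{r_h}\},\qquad\epsilon_{h+1}=\Lambda_h\epsilon_h,\qquad b_h=\frac C{\Lambda_h}+\frac{8\sigma^2(\ell+3\ln r_h)}{\epsilon_h},$$
with $\Gamma/0=\infty$. Let $H$ be the first index with $\epsilon_H\ge1$.

> **Algorithm 1: Verified GP Phased Elimination**
>
> Set $\mathcal A=\mathcal X$. For epochs $h=H-1,\dots,0$:
>
> 1. (Pilot) Let $g=\text{Estimate}(\mathcal A,\epsilon_h,b_h)$ and $\hat\Delta=\max_{\mathcal A}g-g$.
> 2. (Verification) Let $w=\epsilon_h+\hat\Delta/18$ and $g'=\text{Estimate}(\mathcal A,w,\Lambda_hb_h)$.
> 3. If $|g-g'|>6w$ somewhere on $\mathcal A$, reject the attempt and return to Step 1.
> 4. Otherwise accept it, and set $\mathcal A\leftarrow\{x\in\mathcal A:\hat\Delta(x)\le36\epsilon_h\}$.
>
> Afterwards, play any point of $\mathcal A$. Stop as soon as $T$ actions have been played.

**Main result.** The constants in the next theorem and in Corollary 3 are absolute.

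**Theorem 2 (Main result).** *If $k$ has profile $n$, then Algorithm 1 satisfies*
$$R_T=O\Big(T\tau+\frac{\sigma^2n(\tau)\,\ell}{\tau}+C\,\Gamma_n(\tau)\Big)$$
*with probability at least $1-\delta$. The same bound holds for $\mathbb E[R_T]$.*

### 3.2 Applications to Specific Kernels

We first express the bound through the information gain.

**Corollary 3.** *For every kernel, Algorithm 1 with $n=D$ and a suitable $\tau$ satisfies, with probability at least $1-\delta$,*
$$R_T=O\Big(\sqrt{(\lambda+\sigma^2\ell')\,T\gamma_T}+C\gamma_T\Big),\qquad \ell'=\min\{\ln|\mathcal X|,48\gamma_T\}+\ln(16/\delta).$$

Sharper bounds follow by computing $\Gamma_n$ directly. We consider the linear kernel on a subset of the unit ball of $\mathbb R^d$, and two types of stationary kernel $k(x,x')=\int e^{i\xi^\top(x-x')}\hat k(\xi)\,d\xi$ on $[0,1]^d$.

- **Type $\mathrm M_\nu$:** $\hat k(\xi)=\Theta((1+\|\xi\|)^{-2\nu-d})$ with $\nu>0$. This includes the Matérn-$\nu$ kernel.
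- **Type $\mathrm E_\alpha$:** for constants $\alpha,A_0>0$, we have $\hat k(\xi)\ge e^{-A_0(1+\|\xi\|^\alpha)}$ and $\int_{\|\xi\|>\varrho}\hat k\le A_0e^{-\varrho^\alpha/A_0}$ for all $\xi$ and $\varrho>0$. This includes the SE kernel ($\alpha=2$) and the rational quadratic kernel ($\alpha=1$).

Let $m_\alpha(z)=(\ln(16+z))^{1/\alpha}$ if $\alpha\le1$, and $m_\alpha(z)=\mathcal L(z)$ if $\alpha>1$. Define a corruption term $\Phi$ and a noise term $\mathcal N$ as follows.

| Kernel | $\Phi$ | $\mathcal N$ |
|---|---|---|
| Linear | $dC\,\mathcal L(T/(dC))$ | $\sigma\sqrt{dT(\min\{\ln\lvert\mathcal X\rvert,d\}+\ln(16/\delta))}$ |
| $\mathrm M_\nu$ | $C^{\frac\nu{\nu+d}}T^{\frac d{\nu+d}}$ | $T^{\frac{\nu+d}{2\nu+d}}(\sigma^2\ln(T/\delta))^{\frac\nu{2\nu+d}}$ |
| $\mathrm E_\alpha$ | $C\,m_\alpha(T/C)^d\,\mathcal L(T/C)$ | $\sigma\sqrt{T\,m_\alpha(T)^d\ln(T/\delta)}$ |

From here on, constants may depend on the kernel and on $d$ in the stationary cases. They are absolute in the linear case.

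**Corollary 4.** *In each of these cases, for $T\ge2$, Algorithm 1 achieves $R_T=O(\mathcal N+\Phi)$ with probability at least $1-\delta$ and in expectation. In the stationary cases it is run on a fine grid.*

### 3.3 Comparison with Earlier Bounds

| Kernel | Earlier lower bound | Earlier upper bound | This paper (both bounds) |
|---|---|---|---|
| Linear | $dC$ | $dC\log T$ | $dC\,\mathcal L(T/(dC))$ |
| SE | $C(\log T)^{d/2}$ | $C(\log T)^{3d/2}$ † | $C(L/\log L)^{d+1}$ |
| Rational quadratic | $C$ | $C(\log T)^{3d/2}$ † | $CL^{d+1}/\log L$ |
| Matérn | $C^{\frac\nu{\nu+d}}T^{\frac d{\nu+d}}$ | $CT^{\frac{3d}{4\nu+2d}}$ † | $C^{\frac\nu{\nu+d}}T^{\frac d{\nu+d}}$ |

*Table 1: Corruption terms, with $L=\log(T/C)$. Entries marked † specialize the theorem of Bogunovic et al. (2022) and omit dimension-independent logarithmic factors. The linear upper bound is from Liu et al. (2024). The lower bounds are from Bogunovic et al. (2020, 2021) and Cai and Scarlett (2021). The last column omits only constants.*

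- For every kernel, Corollary 3 saves a factor $\sqrt{\gamma_T}\log T$ in the corruption term of Bogunovic et al. (2022), without increasing the order of the noise term.
- For the SE kernel, $\gamma_T=\Theta((\log T)^{d+1}/(\log\log T)^d)$ (Janz et al., 2026). So even $C\gamma_T$ is not the optimal order.
- For the linear kernel, the worst-case order lies strictly between the two earlier bounds.

## 4 Lower Bounds

In this section the noise is i.i.d. with any fixed law, including zero. We call $R$ *unavoidable* if, for every possibly randomized algorithm, some $f$ with $\|f\|_k\le1$ and some adversary with budget $C$ give $\mathbb P(R_T\ge R)\ge1/4$.

**Theorem 5.** *For each kernel of type $\mathrm M_\nu$ or $\mathrm E_\alpha$, there are $c,z_0>0$ such that $c\Phi$ is unavoidable whenever $T/C\ge z_0$. For the linear kernel with $d\ge2$ and $T/(dC)\ge z_0$, the same holds with absolute constants on a suitable finite subset of the unit ball.*

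Hence the minimax regret is $\Theta(\Phi)$ whenever $\mathcal N=O(\Phi)$. If $\sigma=0$, this covers the whole range of Theorem 5. For fixed $\sigma$ and $\delta$, it covers $C\ge\sqrt T$ for type $\mathrm E_\alpha$ and $C\ge T^{\nu/(2\nu+d)}\ln T$ for type $\mathrm M_\nu$.

In the linear case with standard Gaussian noise and $T\ge d^2$, the uncorrupted minimax expected regret on the unit ball is $\Omega(d\sqrt T)$ (Lattimore and Szepesvári, 2020, Theorem 24.2). So over worst-case action sets, the minimax expected regret is $\Theta(d\sqrt T+dC\,\mathcal L(T/(dC)))$ for all $1\le C\le T/(z_0d)$.

The next result shows that the corruption term of Theorem 2 is tight for every profile.

**Theorem 6.** *Let $n\ge1$ be a profile, and suppose that*
$$\Psi:=\min\Big\{T,\ \inf_{0<\tau\le1}\big(T\tau+C\,\Gamma_n(\tau)\big)\Big\}\ge64C.$$
*Then $\Psi/64$ is unavoidable for some kernel on a finite domain with profile $24n$.*

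Both theorems rest on deadlines. A learner with regret $R$ must rule out a hidden improvement of size $\theta$ by time about $R/\theta$. We construct functions for which nearly optimal actions reveal too little to meet this deadline. The learner must then play actions with gap of order $\theta$ or more, and pays again at each scale of a chain.

## 5 Conclusion

We have determined the corruption term up to constants for the SE, rational quadratic, Matérn and linear kernels, and in the worst case over kernels with any given profile. We do not claim that the logarithmic factors in $\mathcal N$ are optimal for stationary kernels, or that the chain dimension is tight for every individual kernel. The exact trade-offs for unknown $C$ are also left open.

# Supplementary Material

## A Preliminaries

Let $\phi$ be a feature map, so that $k(x,x')=\langle\phi(x),\phi(x')\rangle$. For a stationary kernel we may take $\phi(x)=e^{i\xi^\top x}$ in the complex space $L^2(\hat k)$. The two lemmas below are versions of estimates in Janz et al. (2026), proved here in the form we need.

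**Lemma 7.** *If every $\phi(x)$ is within $\epsilon/2$ of a fixed $m$-dimensional subspace, then $D(\epsilon)\le12m$.*

*Proof.* Projecting onto the subspace and its complement gives $K_Z=K'+K''$ with both parts positive semidefinite, $\operatorname{rank}K'\le m$ and $\operatorname{tr}K''\le|Z|\epsilon^2/4$. By Weyl's inequality, the $(m+i)$-th largest eigenvalue of $K_Z$ is at most the $i$-th largest of $K''$. Hence $d_{\rm eff}(Z,\epsilon)\le m+|Z|/4$, which is less than $|Z|/3$ when $|Z|>12m$. ∎

**Lemma 8.** *The kernels of Section 3.2 have the following profiles.*

- *Linear: $n=12d$, with $\Gamma_n(\tau)=O(d\,\mathcal L(1/\tau))$.*
- *Type $\mathrm M_\nu$: $n(\epsilon)=O(\epsilon^{-d/\nu})$, with $\Gamma_n(\tau)=O(\tau^{-d/\nu})$.*
- *Type $\mathrm E_\alpha$: $n(\epsilon)=O(m_\alpha(1/\epsilon)^d)$, with $\Gamma_n(\tau)=O(m_\alpha(1/\tau)^d\mathcal L(1/\tau))$.*

*Proof.* The linear profile is immediate from Lemma 7. For a stationary kernel, consider the polynomials in $\xi$ of degree less than $m$, multiplied by $\mathbf 1\{\|\xi\|\le\varrho\}$. They form a subspace of dimension at most $m^d$. By Taylor's theorem and $m!\ge(m/e)^m$, the squared distance from $\phi(x)$ to this subspace is at most
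$$(e\sqrt d\,\varrho/m)^{2m}+\int_{\|\xi\|>\varrho}\hat k .$$
With $\varrho=m/(2e\sqrt d)$, this is $O(m^{-2\nu})$ for type $\mathrm M_\nu$ and $O(e^{-cm^\alpha})$ for type $\mathrm E_\alpha$ with $\alpha\le1$. For $\alpha>1$, the choice $\varrho=m^{(\alpha+1)/(2\alpha)}$ gives $O(e^{-cm\ln m})$. Lemma 7 now gives the profiles.

For type $\mathrm M_\nu$, the sum in (2) is dominated by a geometric series. In the other cases, multiply $n(\tau)$ by the length (3). ∎

## B Corrupted Confidence Bounds

*Proof of Lemma 1.* Take $\phi(x)=k(x,\cdot)$, and put $\psi=\phi/w$, $S=\sum_i\psi(z_i)\psi(z_i)^\top$ and $V=I+S$. The Woodbury identity turns (1) into
$$\rho(x):=\frac{\sigma_Z^2(x)}{w(x)^2}=\psi(x)^\top V^{-1}\psi(x),\qquad\frac{\tilde\mu_Z(x)}{w(x)}=\sum_ia_i(x)\frac{\bar y_i}{w(z_i)},$$
where $a_i(x)=\psi(z_i)^\top V^{-1}\psi(x)$.

*The design.* At the end of each iteration of Step 2, every entry has $\rho(z_i)>1/3$. Since $S\preceq\epsilon^{-2}\sum_i\phi(z_i)\phi(z_i)^\top$, monotonicity of eigenvalues gives
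$$|Z|/3\le\sum_i\rho(z_i)=\operatorname{tr}\big(S(I+S)^{-1}\big)\le d_{\rm eff}(Z,\epsilon).$$
Thus $|Z|\le D(\epsilon)$, and Hadamard's inequality gives $\det V\le(1+\epsilon^{-2})^{D(\epsilon)}$.

Appending $x$ multiplies $\det V$ by $1+\rho(x)>2$, and deleting $z$ multiplies it by $1-\rho(z)\ge2/3$. There are never more deletions than additions. So $\det V\ge(4/3)^i$ after $i$ iterations, which bounds their number.

*The error.* On termination, every $x\in\mathcal A$ satisfies
$$\|a(x)\|_2^2+\|V^{-1}\psi(x)\|^2=\psi(x)^\top V^{-1}(S+I)V^{-1}\psi(x)=\rho(x)\le1.$$
The normalized error $(\tilde\mu_Z(x)-f(x))/w(x)$ is the sum of three parts.

- The bias is $\langle f,(SV^{-1}-I)\psi(x)\rangle=-\langle f,V^{-1}\psi(x)\rangle$, which has absolute value at most $1$.
- A corruption $c_t$ at $z_i$ enters with coefficient $a_i(x)/(\lceil b/w(z_i)\rceil w(z_i))$, which has absolute value at most $1/b$. Corruptions therefore contribute at most $C'/b$.
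- The noise is $a(x)^\top\bar\zeta$, where $\bar\zeta_i$ is the average noise at $z_i$ divided by $w(z_i)$.

Given the past, the $\bar\zeta_i$ are independent and sub-Gaussian with variance proxy $v=\sigma^2/(b\epsilon)$. By a union bound, the noise part exceeds $1$ in absolute value somewhere with probability at most $2|\mathcal X|e^{-1/(2v)}$. Alternatively, a $\frac12$-net of the unit sphere gives $\mathbb P(\|\bar\zeta\|_2>1)\le5^{D(\epsilon)}e^{-1/(8v)}$. The assumption on $b$ makes one of these bounds at most $\delta'$. ∎

## C Auxiliary Results

The first lemma is where chains enter the upper bound.

**Lemma 9.** *For $h<H$ we have $\Lambda_h\ge2$, $r_h\ge2^h$ and $n_h\Lambda_h\le2\Gamma$. Moreover, $\sum_{h<H}n_h\le5\Gamma$.*

*Proof.* The first three claims follow from the definitions and $n_h\le n(\tau)\le\Gamma$. The indices with $\sqrt{r_h}<\Gamma/n_h$ have $n_h\le2^{-h/2}\Gamma$, so they contribute at most $4\Gamma$.

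Let $h_1<h_2<\cdots$ be the other indices. For these,
$$\epsilon_{h_i}/\epsilon_{h_{i+1}}\le1/\Lambda_{h_i}=n_{h_i}/(2\Gamma).$$
If $\sum_{i<p}n_{h_i}\le\Gamma$, then $\epsilon_{h_p}>\dots>\epsilon_{h_1}$ is a $\tau$-chain, and (2) gives $\sum_{i\le p}n_{h_i}\le\Gamma$. By induction on $p$, these indices contribute at most $\Gamma$. ∎

**Lemma 10.** *If $T\ge48\gamma_T>0$ and $96\lambda\gamma_T/T\le\tau^2\le1$, then $\Gamma_D(\tau)\le24\gamma_T$.*

*Proof.* Fix a $\tau$-chain. For each $j$ take a list attaining $D(\epsilon_j)$, and concatenate these lists into $Z$, of length $N=\sum_jD(\epsilon_j)$. Adding points cannot decrease $d_{\rm eff}$, so $\sum_jd_{\rm eff}(Z,\epsilon_j)\ge N/3$.

Let $\mu$ be an eigenvalue of $K_Z$ and put $u_j=\mu/\epsilon_j^2$. Then $u_{j+1}\ge2u_j$. Using $x\le2\ln(1+x)$ on $[0,1]$ and telescoping,
$$\sum_j\frac{u_j}{1+u_j}\le2\sum_j\ln\frac{1+2u_j}{1+u_j}\le2\ln(1+2\mu/\tau^2).$$
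Summing over eigenvalues gives $N/3\le2\ln\det(I+2K_Z/\tau^2)$.

Repeat each entry of $Z$ exactly $p=\lceil2\lambda/\tau^2\rceil\le T/(24\gamma_T)$ times. This multiplies the nonzero eigenvalues by $p$, so $N\le12\gamma_{Np}$. The information gain is non-decreasing, and it is subadditive by Fischer's determinant inequality. Therefore
$$N\le12(1+Np/T)\gamma_T\le12\gamma_T+N/2.\qquad∎$$

## D Regret Analysis

For the analysis, let the algorithm continue past round $T$ with no further corruption. This can only increase its total regret. Say that a call is *accurate* if (4) holds for it.

**Lemma 11.** *Consider an attempt in epoch $h$ that starts with $x^*\in\mathcal A$ and $\Delta\le90\epsilon_{h+1}$ on $\mathcal A$. Suppose that both its calls are accurate, and let $C'$ be the corruption spent on its pilot.*

1. *If the attempt is rejected, then $C'>b_h$.*
2. *If it is accepted, then the new active set contains $x^*$ and has $\Delta\le90\epsilon_h$ throughout.*
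3. *Its regret is at most $n_h\Lambda_h(112b_h+2C')$.*

*Proof.* Since $\Lambda_hb_h\ge C$, on $\mathcal A$ we have
$$|g-f|\le(2+C'/b_h)\epsilon_h,\qquad|g'-f|\le3w.\tag{5}$$
If $C'\le b_h$, then $|g-g'|\le6w$. This proves the first claim.

On acceptance, $|g-f|\le9w$. Let $\hat x$ maximize $g$ on $\mathcal A$, so that $w(\hat x)=\epsilon_h$. Since $f(\hat x)\le f(x^*)$,
$$\hat\Delta(x^*)\le9w(\hat x)+9w(x^*)=18\epsilon_h+\hat\Delta(x^*)/2.$$
Hence $x^*$ is retained. Every retained $x$ has $w(x)\le3\epsilon_h$, and so $\Delta(x)\le\hat\Delta(x)+54\epsilon_h\le90\epsilon_h$.

For the last claim, each call uses at most $n_h$ entries, and rounding up costs at most $2$ per entry. The pilot therefore costs at most $n_h(90\Lambda_hb_h+2)$. By (5), every $z\in\mathcal A$ has
$$\Delta(z)\le\hat\Delta(z)+2(2+C'/b_h)\epsilon_h\le(18+2C'/b_h)\,w(z).$$
So the verification costs at most $n_h(18\Lambda_hb_h+2\Lambda_hC'+2)$. Add the two costs and use $\Lambda_hb_h\ge1$. ∎

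*Proof of Theorem 2.* Lemma 1 applies to each call in epoch $h$ with $\delta'=\delta r_h^{-3}/8$. Call the epoch *good* if every call made during its first $\lceil\Lambda_h\rceil$ attempts is accurate. There are at most $3\Lambda_h\le6\sqrt{r_h}$ such calls, so the epoch is bad with probability at most $\frac34\delta r_h^{-5/2}$. Since $r_h\ge2^h$, these probabilities sum to less than $\delta$.

Suppose that all epochs are good. The hypothesis on $\mathcal A$ in Lemma 11 holds initially because $\epsilon_H\ge1$. An epoch that starts with this hypothesis ends within $\lceil\Lambda_h\rceil$ attempts, since rejecting all of them would take corruption greater than $\Lambda_hb_h\ge C$. By part 2 of the lemma, the hypothesis then holds for the next epoch. After epoch $0$, all remaining gaps are at most $90\tau$.

Each epoch has one accepted attempt. A rejected attempt costs at most $114n_h\Lambda_hC'\le228\Gamma C'$, by Lemmas 11 and 9. Different pilots occupy different rounds, so their corruptions sum to at most $C$. Hence
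$$R_T\le90T\tau+112\sum_hn_h\Lambda_hb_h+228\,\Gamma C.\tag{6}$$
By Lemma 9 and $\Lambda_h\le2\sqrt{r_h}$,
$$\sum_hn_h\Lambda_hb_h\le5\Gamma C+\frac{16\sigma^2n(\tau)}\tau\sum_h\frac{\ell+3\ln r_h}{\sqrt{r_h}}.$$
The last sum is $O(\ell)$, because $\ln r_h\le4r_h^{1/4}$ and $r_h\ge2^h$. This proves the high-probability bound.

For the expectation, suppose that $h$ is the first bad epoch encountered. The earlier epochs cost at most the right side of (6). Every later action has gap at most $90\epsilon_{h+1}\le180r_h^{3/2}\tau$. Bad epochs therefore add at most $\sum_h135\,\delta T\tau/r_h=O(T\tau)$ in expectation. ∎

*Proof of Corollary 3.* We may assume $\gamma_T>0$. Take $\tau^2=(96\lambda+\sigma^2\ell')\gamma_T/T$. If $\tau>1$ or $T<48\gamma_T$, the claim follows from $R_T\le2T$ and $C\ge1$. Otherwise Lemma 10 gives $D(\tau)\le\Gamma_D(\tau)\le24\gamma_T$, and we apply Theorem 2. ∎

*Proof of Corollary 4.* In the stationary cases,
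$$\|\phi(x)-\phi(x')\|^2\le\varrho^2\|x-x'\|^2+4\int_{\|\xi\|>\varrho}\hat k.$$
Taking $\varrho=\|x-x'\|^{-1/2}$ shows that $\phi$ is Hölder continuous. So a grid of $T^{O(1)}$ points loses at most $1/T$ per round, has the same profile, and has $\ell=O(\ln(T/\delta))$.

In all cases take $\tau=(\Phi+\mathcal N)/T$; the claim is trivial if this exceeds $1$. By Lemma 8, the inequality $\tau\ge\Phi/T$ gives $C\Gamma_n(\tau)=O(\Phi)$. The inequality $\tau\ge\max\{1,\mathcal N\}/T$ gives $\sigma^2n(\tau)\ell/\tau=O(\mathcal N)$. ∎

## E Proofs of the Lower Bounds

### E.1 Alternatives with Deadlines

**Lemma 12.** *Let $\|f_0\|_k\le1$ and $\max f_0=0$. For $j=1,\dots,J$, let $\mathcal G_j$ be a finite family of functions $g$ with $\|f_0+g\|_k\le1$ and $\max(f_0+g)\ge\theta_j>0$. Put $G_j=\sum_{g\in\mathcal G_j}|g|$ and $N=\sum_j|\mathcal G_j|$. Suppose that $\eta_j\ge0$ and $\kappa>0$ satisfy*
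$$\sum_j\frac{\eta_j}{\theta_j}\le\kappa,\qquad\sum_j\big(G_j(x)-\eta_j\big)_+\le\kappa|f_0(x)|\quad\text{for all }x.\tag{7}$$
*Then every $R$ with $C\le R\le\min\{NC/(8\kappa),\ T\min_j\theta_j/3\}$ is unavoidable.*

*Proof.* Suppose that some algorithm has $\mathbb P(R_T\ge R)<1/4$ on every instance. Use the same noise and internal randomness in all instances. Let $(x_t)$ be the actions on $f_0$ without corruption. The event $E=\{\sum_{t\le T}|f_0(x_t)|<R\}$ has probability greater than $3/4$.

Put $t_j=\lceil2R/\theta_j\rceil$. Since $\theta_j\le1\le R$, we have $t_j\le3R/\theta_j\le T$. For $g\in\mathcal G_j$, let $B_g=\sum_{t\le t_j}|g(x_t)|$.

On the instance $f_0+g$, let the adversary subtract $g$ from each observation for as long as its budget allows. When $B_g\le C$, the first $t_j$ actions are again $x_1,\dots,x_{t_j}$, and their regret is at least $t_j\theta_j-C\ge R$. Thus $\mathbb P(B_g\le C)<1/4$, so $\mathbb P(E\cap\{B_g>C\})>1/2$. Summing over $g$ gives
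$$\mathbb E\Big[\mathbf 1_E\sum_gB_g\Big]>NC/2\ge4\kappa R.$$
However, on $E$, condition (7) gives
$$\sum_gB_g\le\sum_{t\le T}\sum_j\big(G_j(x_t)-\eta_j\big)_++\sum_jt_j\eta_j\le\kappa R+3\kappa R,$$
which is a contradiction. ∎

### E.2 General Profiles and the Linear Kernel

*Proof of Theorem 6.* Let $\tau=\Psi/(2T)$. The definition of $\Psi$ gives $C\Gamma_n(\tau)\ge\Psi/2$. Take a chain attaining $\Gamma_n(\tau)$, and write $n_j=n(\epsilon_j)$, which is non-decreasing in $j$. For $1\le i\le n_J$, let $j(i)=\min\{j:i\le n_j\}$.

Use the linear kernel in the space with orthonormal basis $e_0,\dots,e_{n_J}$. The domain consists of the origin and the points
$$x_{ij}=\tfrac12\epsilon_j\big(e_0+2^{j-j(i)}e_i\big),\qquad1\le j\le J,\quad1\le i\le n_j.$$
Since $2^{j-j(i)}\epsilon_j\le\epsilon_{j(i)}$, these points lie in the unit ball. If $i>n(\epsilon)$, then $\epsilon_{j(i)}<\epsilon$. So every point is within $\epsilon/2$ of $\operatorname{span}\{e_i:i\le n(\epsilon)\}$, and Lemma 7 gives $D\le12(n+1)\le24n$.

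Let $f_0(x)=-\langle e_0,x\rangle/3$, and let $\mathcal G_j$ consist of the functions $g_{ij}(x)=\frac23\,2^{j(i)-j}\langle e_i,x\rangle$ for $1\le i\le n_j$. The norm conditions hold, and $N=\Gamma_n(\tau)$. We have
$$f_0(x_{ij'})=-\epsilon_{j'}/6,\qquad g_{ij}(x_{ij'})=2^{j'-j}\epsilon_{j'}/3,$$
and $g_{ij}$ vanishes at all other points. We can therefore take $\theta_j=\epsilon_j/6$.

Set $\eta_j=2\epsilon_{j+1}/3$ for $j<J$ and $\eta_J=0$. The chain condition gives $\sum_j\eta_j/\theta_j\le2$. At the point $x_{ij'}$, we have $G_j\le\eta_j$ for $j<j'$, while $\sum_{j\ge j'}G_j\le2\epsilon_{j'}/3=4|f_0|$. So (7) holds with $\kappa=4$.

Finally, $NC/32\ge\Psi/64$ and $T\theta_J/3\ge\Psi/36$. Lemma 12 applies with $R=\Psi/64$. ∎

*Proof of Theorem 5, linear kernel.* With $n\equiv d-1$, the construction above lies in $\mathbb R^d$. Put $z=T/(dC)$. If $\tau\ge z^{-1/2}$, then $T\tau\ge dC\sqrt z$. Otherwise, (3) gives $C\Gamma_n(\tau)=\Omega(dC\,\mathcal L(\sqrt z))$. Hence $\Psi=\Omega(dC\,\mathcal L(z))$, which exceeds $64C$ for large $z$. ∎

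### E.3 Kernels of Type $\mathrm M_\nu$

Let $F$ be a real continuous function on $\mathbb R^d$ with integrable Fourier transform $\hat F$. Fourier inversion writes $F(x)$ as an inner product with $\phi(x)$ in $L^2(\hat k)$. So the restriction of $F$ to $[0,1]^d$ satisfies
$$\|F\|_k^2\le(2\pi)^{-2d}\int|\hat F|^2/\hat k.\tag{8}$$

*Proof of Theorem 5, type $\mathrm M_\nu$.* One scale suffices, with the bumps of Bull (2011). Fix a smooth $\chi\ge0$ supported in $(0,1)^d$ with maximum $1$. The $m^d$ functions $\chi(mx-\mathbf i)$, for $\mathbf i\in\{0,\dots,m-1\}^d$, have disjoint supports. By (8) and a change of variables, their norms are $O(m^\nu)$.

Multiply them by $\theta_1=c\,m^{-\nu}$, with $c$ small enough that their norms are at most $1$. Then (7) holds with $f_0=0$, $\eta_1=\theta_1$ and $\kappa=1$. For $m=\lceil(T/C)^{1/(\nu+d)}\rceil$, both $m^dC$ and $T\theta_1$ have order $\Phi$. Since $\Phi/C\to\infty$ as $T/C\to\infty$, Lemma 12 gives the claim. ∎

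### E.4 Kernels of Type $\mathrm E_\alpha$

Here we must realize many scales inside one fixed RKHS, whose members may be analytic. We do this with polynomials. Let $\mathrm{Ch}_m$ be the Chebyshev polynomial of degree $m$. We use its classical extremal property: if $p$ has degree at most $m$ and $|p|\le1$ on $[-1,1]$, then
$$|p(z)|\le|\mathrm{Ch}_m(z)|\le(2|z|)^m\quad\text{for real }|z|\ge1.\tag{9}$$

**Lemma 13.** *For each $m\ge2$ there is a surjection $u:[0,1]^d\to[-1,1]^d$ with the following property. Let $\omega(x)=\prod_l(\sin x_l)/x_l$. If $p$ has degree at most $m$ in each variable and $|p|\le1$ on $[-1,1]^d$, then*
$$\|\omega\cdot(p\circ u)\|_k\le\begin{cases}e^{A_1m^\alpha}&\text{if }\alpha\le1,\\ e^{A_1m\ln m}&\text{if }\alpha>1,\end{cases}$$
*where $A_1$ depends only on the kernel.*

*Proof.* The function $\omega$ lies in $L^2(\mathbb R^d)$, and its Fourier transform is supported in $[-1,1]^d$.

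For $\alpha\le1$, take $u_l(x)=\cos(\pi x_l)$. Then $|p\circ u|\le1$ on $\mathbb R^d$, and the Fourier transform of $\omega\cdot(p\circ u)$ is supported in $[-\pi m-1,\pi m+1]^d$.

For $\alpha>1$, take $u_l(x)=\sin((2x_l-1)/m)/\sin(1/m)$. Then $|u_l|\le2m$ everywhere, so applying (9) in each variable gives $|p\circ u|\le(4m)^{dm}$. The Fourier transform of the product is supported in $[-3,3]^d$.

In both cases, conclude by (8), Plancherel's identity and the lower bound on $\hat k$. ∎

For $1\le i\le m$, let $I_{m,i}=\{\cos\varphi:(i-1)\pi/m\le\varphi\le i\pi/m\}$. These intervals cover $[-1,1]$. Each has length at most $\pi/m$ and is mapped onto $[-1,1]$ by $\mathrm{Ch}_m$.

**Lemma 14.** *There are polynomials $Q_{m,1},\dots,Q_{m,m}$ of degree at most $m-1$ such that $Q_{m,i}\ge1/4$ on $I_{m,i}$. The sum $\sum_i|Q_{m,i}(z)|$ equals $1$ for $|z|\le1$, and is at most $(2|z|)^{m-1}$ for $|z|\ge1$.*

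*Proof.* Take the Fejér kernel $F(\varphi)=m^{-2}\big|\sum_{p=0}^{m-1}e^{\mathrm ip\varphi}\big|^2$ and the angles $\varphi_i=(i-\frac12)\pi/m$. Define
$$Q_{m,i}(\cos\varphi)=\tfrac12\big(F(\varphi-\varphi_i)+F(\varphi+\varphi_i)\big)\ge0.$$
The right side is an even trigonometric polynomial of degree at most $m-1$, so this defines a polynomial of that degree.

For $|\varphi|\le\pi/(2m)$, the centered phases $(p-\frac{m-1}2)\varphi$ lie in $[-\pi/4,\pi/4]$, so $F(\varphi)\ge1/2$. This gives the lower bound. The $2m$ angles $\pm\varphi_i$ are equally spaced and $F$ has mean $1/m$, so $\sum_iQ_{m,i}=1$. For $|z|\ge1$, apply (9) to each signed sum $\sum_i\pm Q_{m,i}$. ∎

For a multi-index $\mathbf i$, we write $Q_{m,\mathbf i}$ and $I_{m,\mathbf i}$ for the products over the $d$ coordinates.

*Proof of Theorem 5, type $\mathrm E_\alpha$.*

**Parameters.** Let $L=\ln(T/C)$ be large. Take $m=\lfloor c\,m_\alpha(T/C)\rfloor$, with $c$ small enough that the bound in Lemma 13 is at most $e^{L/8}$. Put
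$$r=\lceil\log_2L\rceil,\quad q=dr,\quad M=\Big\lfloor\frac m{3q}\Big\rfloor,\quad J=\Big\lfloor\frac L{8q}\Big\rfloor,\quad a=e^{-L/4},\quad s_j=2^{-j-1}.$$
Then $M\ge1$ and $1\le J\le2^q$. On the domain, $\omega_0\le\omega\le1$ with $\omega_0=(\sin1)^d$.

**Bumps around one flat maximum.** For $1\le j\le J$ and $\mathbf i'\in\{1,\dots,r\}^d$, define
$$P_{j,\mathbf i'}(y)=\|y\|^{2q}\,v_1\,Q_{r,\mathbf i'}(v),\qquad\text{where }v=\frac{s_jy}{\|y\|^2}.$$
The polynomial $v_1Q_{r,\mathbf i'}(v)$ has total degree at most $1+d(r-1)\le q$. After multiplication by $\|y\|^{2q}$, a monomial of degree $p\le q$ in $v$ becomes a homogeneous polynomial of degree $2q-p$ in $y$. So $P_{j,\mathbf i'}$ is a polynomial of degree at most $2q$ that vanishes at $0$. Since $\|v\|=s_j/\|y\|$, Lemma 14 gives
$$\sum_{\mathbf i'}|P_{j,\mathbf i'}(y)|\le\begin{cases}\|y\|^{2q}\,s_j/\|y\|&\text{if }\|y\|\ge s_j,\\ \|y\|^{2q}(2\|v\|)^q\le2^qs_j^{2q}&\text{if }0<\|y\|<s_j.\end{cases}\tag{10}$$

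Let $U=\big[\frac1{4\sqrt d},\frac1{2\sqrt d}\big]^d$, and keep only those $\mathbf i'$ for which $I_{r,\mathbf i'}$ meets $U$. There are at least $(r/(4\pi\sqrt d))^d$ of them.

**The instance.** Let $y(x)=(\mathrm{Ch}_M(u_l(x)))_{l\le d}$ and $A=8\sqrt d\,16^d$. Define
$$f_0(x)=-a\,\omega(x)\|y(x)\|^{2q},\qquad g_{j,\mathbf i,\mathbf i'}(x)=Aa\,\omega(x)\,Q_{M,\mathbf i}(u(x))\,P_{j,\mathbf i'}(y(x)).$$
The family $\mathcal G_j$ ranges over all $\mathbf i\in\{1,\dots,M\}^d$ and all retained $\mathbf i'$. We have $\max f_0=0$, attained where $y(x)=0$, and
$$N=\Omega\big(J(Mr)^d\big)=\Omega\big(m^dL/\ln L\big)=\Omega(\Phi/C).$$

**Norms.** Each of $f_0$ and $f_0+g$ equals $a\,\omega\cdot(p\circ u)$ for a polynomial $p$ of degree at most $2qM+M\le m$ in each variable. By (10), $|p|\le(1+A)d^q$ on $[-1,1]^d$. This is at most $e^{L/8}$ for large $L$, since $q=O(\ln L)$. By Lemma 13, all these functions have norm at most $1$.

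**Heights.** Fix $g=g_{j,\mathbf i,\mathbf i'}$. Choose $v\in I_{r,\mathbf i'}\cap U$ and put $y=s_jv/\|v\|^2$. Then $v=s_jy/\|y\|^2$ and $2s_j\le\|y\|\le4s_j\le1$. Because $u$ is surjective and $\mathrm{Ch}_M$ maps each $I_{M,i}$ onto $[-1,1]$, there is an $x$ with $u(x)\in I_{M,\mathbf i}$ and $y(x)=y$. At this point,
$$g(x)\ge Aa\,\omega(x)\cdot4^{-d}\cdot\|y\|^{2q}\cdot\frac{4^{-d}}{4\sqrt d}=2|f_0(x)|.$$
Hence $\max(f_0+g)\ge\theta_j:=a\,\omega_0(2s_j)^{2q}=a\,\omega_04^{-qj}$.

**Condition (7).** Put $\eta_j=Aa\,2^qs_j^{2q}$. Then
$$\sum_j\eta_j/\theta_j=AJ2^{-q}/\omega_0\le A/\omega_0.$$
Fix $x$, write $y=y(x)$, and recall that $\sum_{\mathbf i}|Q_{M,\mathbf i}(u(x))|=1$. By (10), $G_j(x)\le\eta_j$ whenever $s_j>\|y\|$. The remaining scales satisfy
$$\sum_{j:\,s_j\le\|y\|}G_j(x)\le A|f_0(x)|\sum_{j:\,s_j\le\|y\|}\frac{s_j}{\|y\|}\le2A|f_0(x)|.$$
So (7) holds with $\kappa=2A/\omega_0$, which depends only on $d$.

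**Conclusion.** We have $4^{-qJ}\ge e^{-L/4}$, so $T\theta_J\ge\omega_0Ce^{L/2}$. The ratio $\Phi/C$ tends to infinity with $L$, but only polynomially. For large $L$, the quantity $R=\min\{NC/(8\kappa),\,T\theta_J/3\}$ is therefore $\Omega(\Phi)$ and at least $C$. Lemma 12 shows that it is unavoidable. ∎
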